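# Certified Unlearning for Nonconvex Losses at the Strongly Convex Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton-based certified unlearning rests on a bound for the distance between the updated model and the retrained model. For nonconvex losses, the bound of Zhang et al. (2024) exceeds the radius of the parameter space however few samples are removed, and the sharper Newton bounds in the literature assume positive curvature. We remove this assumption by centering weight decay at a random point, which costs arbitrarily little empirical risk. When $n_u$ of $n$ samples are removed, one Newton step then lands within $O((n_u/n)^2)$ of the retrained global minimizer. The bound holds with high probability for all small unlearned sets at once, and it depends on a Hessian trace bound in place of the dimension. For bounded losses, a branching Newton method eliminates the failure probability. It always reaches any accuracy $\xi$, takes $O(\log\log(1/\xi))$ rounds and smoothed polynomial time, and gives exact unlearning without ever retraining.

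## 1. Introduction

Privacy law allows users to withdraw their data from a trained model. Retraining honors such a request but is expensive. Certified unlearning instead computes a cheap estimate of the retrained model and hides the remaining error with noise (Guo et al., 2020). The error bound therefore decides whether the released model is useful.

Let $q=n_u/n$ be the removed fraction. For strongly convex objectives, one Newton step has error $O(q^2)$ (Sekhari et al., 2021). Zhang et al. (2024) gave a bound without convexity, but it does not decrease with $q$. Recent second-order methods obtain small errors by assuming convexity (Doikov & Koloskova, 2026) or a positive curvature floor on the explored region (Guo & Cao, 2026). There are two obstacles. The Hessian at the trained model can be singular, and a single deletion can move the global minimizer to a distant basin.

We overcome both by centering weight decay at a random *anchor*. First, we prove that the trained objective then grows quadratically around its minimizer on the whole space, with a constant that has no explicit dependence on the dimension. This gives the rate $O(q^2)$ for every smooth nonnegative loss (Theorem 3.6). Second, we prove that few separated models are nearly optimal. By storing these models and branching along flat directions, we recover the retrained minimizer even when it changes basin (Theorem 3.11). The admissible number of deletions is then independent of the certification budget, which may be zero. We also show that the original learner admits no such result, and we treat nonconverged training and sequential requests. The paper is theoretical. As in the main theorem of Zhang et al., training means global minimization.

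## 2. Certified Unlearning

***Preliminary.*** Let $\mathcal D$ contain $n$ samples, let $\mathcal D_u\subsetneq\mathcal D$ contain $n_u=qn$ of them, and let $\mathcal D_r=\mathcal D\setminus\mathcal D_u$. For $w\in\mathbb R^d$, the empirical risk $\mathcal L(w,\mathcal S)$ is the average of a loss $l(w,x)$ over $x\in\mathcal S$. We write $w^*$ for the trained model, $\tilde w^*$ for the retrained model, and $\tilde w$ for an estimate of $\tilde w^*$. Norms are Euclidean or operator norms.

**Definition 2.1** (Zhang et al., 2024, after Guo et al., 2020). An unlearning process $\mathcal U$ for a learner $\mathcal A$ is $(\varepsilon,\delta)$-certified if the laws $P$ of $\mathcal U(\mathcal D,\mathcal D_u,\mathcal A(\mathcal D))$ and $P'$ of $\mathcal U(\mathcal D_r,\emptyset,\mathcal A(\mathcal D_r))$ satisfy $P\le e^\varepsilon P'+\delta$ and $P'\le e^\varepsilon P+\delta$ on every measurable set. It is *exact* if $\varepsilon=\delta=0$.

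***From Approximation to Certification.*** Our learner is randomized, and we compare training and retraining under the same randomness. The usual Gaussian argument takes the following form.

**Lemma 2.2.** *Fix $\mathcal D_u$ and $\varepsilon,\delta\in(0,1)$, and suppose that $\|\tilde w-\tilde w^*\|\le\xi$ with probability at least $1-\rho$. Let $Y\sim\mathcal N(0,\sigma^2I)$ with $\sigma>\frac\xi\varepsilon\sqrt{2\ln(1.25/\delta)}$. Release $\tilde w+Y$, or the trained model plus $Y$ if the request is empty. This process is $(\varepsilon,\delta+\rho)$-certified.*

All proofs are in Appendix A.

## 3. Methodology

***Existing Studies.*** We use the two smoothness assumptions of Zhang et al., on all of $\mathbb R^d$, and take the loss to be nonnegative.

**Assumption 3.1.** Each $l(\cdot,x)$ is nonnegative and its gradient is $L$-Lipschitz.

**Assumption 3.2.** The Hessian of each $l(\cdot,x)$ is $M$-Lipschitz.

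Zhang et al. minimize $\mathcal L$ over $\|w\|\le C$. They take a Newton step with $H_{w^*}=\nabla^2\mathcal L(w^*,\mathcal D_r)$, damped by $\lambda>\|H_{w^*}\|$. With $\lambda_{\min}$ the least eigenvalue of $H_{w^*}$, their Theorem 3.4 reads

$$\|\tilde w-\tilde w^*\|\le\frac{2C(MC+\lambda)}{\lambda+\lambda_{\min}}.\tag{1}$$

Since $\lambda_{\min}<\lambda$, the right side exceeds $C$, an error that the constant estimate $0$ already achieves. A standard hidden-bump construction shows that no better update rule can repair this.

**Proposition 3.3.** *Let $C=1$ and $n,d\ge2$. There is a distribution over $[0,1]$-valued losses, with $L$ and $M$ absolute constants, and a request with $n_u=1$, for which the following holds. Any algorithm that receives $w^*$ and the data, and queries the loss and its derivatives at $k$ points, has error at most $3/8$ with probability at most $(k+1)e^{-3d/8}$.*

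***Anchored Training.*** We therefore replace the norm constraint. Fix any $\lambda,\nu>0$. Draw $t$ uniformly from $[\nu/2,\nu]$, draw an anchor $z\sim\mathcal N(0,tI)$, and train on $\mathcal S$ by minimizing

$$J_{\mathcal S}(w)=\mathcal L(w,\mathcal S)+\frac\lambda2\|w-z\|^2 .$$

From now on, $w^*$ minimizes $J=J_{\mathcal D}$ and $\tilde w^*$ minimizes $J_r=J_{\mathcal D_r}$. The coefficient $\lambda$ may be far below $L$, so these objectives can have many local minima.

Let $T$ bound the sum of the positive eigenvalues of $\nabla^2l(w,x)$ for all $w$ and $x$. This is no extra assumption, since $T=Ld$ always works. Put

$$V_{\mathcal S}=\min_u\Big\{\mathcal L(u,\mathcal S)+\frac\lambda2\|u\|^2\Big\}+\frac{\nu T}2 .$$

**Proposition 3.4.** *Under Assumptions 3.1 and 3.2, $\mathbb E[\min J_{\mathcal S}\mid t]\le V_{\mathcal S}$. In particular, for any $\alpha>0$, the choice $\lambda=\alpha/C^2$ and $\nu=\alpha/T$ gives expected empirical risk at most $\min_{\|u\|\le C}\mathcal L(u,\mathcal S)+\alpha$.*

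The anchored learner is thus within $\alpha$ of the learner of Zhang et al.

***Approximation Error.*** The following lemma excludes flat directions and competing basins together.

**Lemma 3.5.** *Under Assumptions 3.1 and 3.2, let $0<\mu\le\lambda/2$. With probability at least $1-18V_{\mathcal S}\mu/(\lambda^2\nu)$, there is a point $v$ such that*

$$J_{\mathcal S}(w)\ge J_{\mathcal S}(v)+\frac\mu2\|w-v\|^2\quad\text{for all }w\in\mathbb R^d.\tag{2}$$

The proof transports the Gaussian measure onto anchors that satisfy (2). Randomizing the variance $t$ turns the one dimension-dependent term into the integral of a derivative, which is bounded by $V_{\mathcal S}$.

Our estimate is the Newton step for $J_r$:

$$\tilde w=w^*-(H_{w^*}+\lambda I)^{-1}g,\qquad g=\nabla J_r(w^*)=\frac{n_u}{n-n_u}\big(\lambda(z-w^*)-\nabla\mathcal L(w^*,\mathcal D_u)\big).\tag{3}$$

It has the same form and cost as the update behind (1).

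**Theorem 3.6.** *Suppose Assumptions 3.1 and 3.2 hold. Let $\rho\in(0,1)$, $V\ge V_{\mathcal D}$, $G=\max_{x\in\mathcal D}\|\nabla l(w^*,x)\|$, and*

$$\mu=\min\Big\{\frac\lambda2,\ \frac{\rho\lambda^2\nu}{18V}\Big\}.\tag{4}$$

*With probability at least $1-\rho$, the following hold simultaneously for every $\mathcal D_u$ with $q\le\mu/(4L)$ and every global minimizer $\tilde w^*$ of $J_r$.*

*(a) $H_{w^*}+\lambda I\succeq\frac\mu2I$, and*

$$\|\tilde w-\tilde w^*\|\le\frac{64MG^2}{\mu^3}\Big(\frac{n_u}n\Big)^2.\tag{5}$$

*(b) If also $\gamma:=16MGq/\mu^2\le1/4$, then $k$ Newton steps for $J_r$ from $w^*$ have error at most $\frac\mu{2M}\gamma^{2^k}$.*

Up to a constant, (5) is the bound known for $\mu$-strongly convex objectives. Under the choices of Proposition 3.4, the second entry in (4) is $\rho\alpha^3/(18VC^4T)$, so $d$ enters only through $T$. In terms of $q$ and $\rho$ the error is $O(q^2/\rho^3)$. Both exponents are sharp for this update.

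**Proposition 3.7.** *Let $d=\lambda=\nu=n_u=1$. There is an absolute $c>0$ such that, for every $\kappa\in(0,1]$, some loss has the following property. For all large $n$ there are a dataset and a request, with $L,M,V=O(1)$, on which (3) has error at least $cq^2/\kappa^3$ and $G=O(1)$ with probability at least $c\kappa$.*

***Computational Efficiency.*** Zhang et al. avoid matrix inversion with the LiSSA recursion (Agarwal et al., 2017), which adds another nonvanishing term to (1). Here the added term vanishes with $q$. Draw $X_1,\dots,X_s$ independently and uniformly from $\mathcal D_r$, and set

$$y_0=0,\qquad y_j=y_{j-1}-\beta\big[(\nabla^2l(w^*,X_j)+\lambda I)y_{j-1}-g\big].$$

**Proposition 3.8.** *Fix an anchor and a request covered by Theorem 3.6, and let $0<\beta\le\min\{1/(L+\lambda),\mu/(8L^2)\}$. Then*

$$\big(\mathbb E\|w^*-y_s-\tilde w^*\|^2\big)^{1/2}\le\frac{64MG^2q^2}{\mu^3}+\frac{4Gq}\mu\Big(e^{-\beta\mu s/4}+\frac{8\beta L^2}\mu\Big)^{1/2}.$$

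This estimate uses $n_u$ sample gradients and $s$ Hessian-vector products.

***Removing the Failure Probability.*** In Lemma 2.2, the probability $\rho$ is added to $\delta$, so a very small $\delta$ leaves room for very few deletions. To avoid this we must follow the minimizer when it changes basin.

**Assumption 3.9.** The loss is at most $B$.

Under this assumption we take $V=B+\nu T/2$, and we have $G\le\sqrt{2LB}$. Both values are independent of the data. Define

$$\tau=\tau_d=\frac{\lambda}{d+2\sqrt{Bd/(\lambda\nu)}},\qquad \Omega_{\mathcal S}(\Delta)=\Big\{w:J_{\mathcal S}(w)\le\min J_{\mathcal S}+\frac{\tau\Delta^2}{16}\Big\}.$$

A set is $\Delta$-separated if its pairwise distances are at least $\Delta$. Let $N_{\mathcal S}(\Delta)$ be the largest size of a $\Delta$-separated subset of $\Omega_{\mathcal S}(\Delta)$.

**Lemma 3.10.** *If $\mathcal L(\cdot,\mathcal S)$ is continuous with values in $[0,B]$, then $\Pr(N_{\mathcal S}(\Delta)\ge j\mid t)\le6/\sqrt j$ for all $\Delta>0$ and $j\ge1$.*

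The bound is the same at every scale, so a search through shrinking scales stays small. Set

$$\bar r=\frac{\tau}{5\cdot10^4M},\qquad r_k=\bar r\,2^{-(3/2)^k},\qquad\text{so that}\quad r_{k+1}^2=r_k^3/\bar r .$$

At training time we store a maximal $r_0$-separated subset $P_0$ of $\Omega_{\mathcal D}(r_0)$. It can be built greedily, by minimizing $J$ outside the open $r_0$-balls around the points chosen so far. By Lemma 3.10 its median size is bounded by an absolute constant.

---

**Algorithm 1: Branching Newton Unlearning**

**Input:** anchor $z$, list $P_0$, retained set $\mathcal D_r$, accuracy $\xi$.

For $k=0,1,\dots$, put $r=r_k$ and $\Delta=r_{k+1}/3$, and do the following.

1. Discard each $c\in P_k$ at which $\nabla^2J_r(c)$ has an eigenvalue below $-Mr$.
2. For each remaining $c$, let $A_c=\nabla^2J_r(c)+2MrI$ and
$$Q_c(w)=J_r(c)+\langle\nabla J_r(c),w-c\rangle+\tfrac12\langle A_c(w-c),w-c\rangle .$$
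Compute its minimizer $c^+=c-A_c^{-1}\nabla J_r(c)$. Discard $c$ if $\|c^+-c\|>4r$.
3. Let $Q_{\min}$ be the least remaining value $Q_c(c^+)$. Discard $c$ if $Q_c(c^+)>Q_{\min}+2Mr^3$.
4. For each remaining $c$, form the ellipsoid $E_c=\{Q_c\le Q_c(c^+)+2Mr^3\}$. Let $e_1,\dots,e_m$ be the unit directions of its semi-axes longer than $\Delta$. Its *grid* consists of the points of $c^++\frac\Delta{\sqrt m}(\mathbb Ze_1+\dots+\mathbb Ze_m)$ in $E_c$, or of $c^+$ alone if $m=0$.
5. Let $P_{k+1}$ be a maximal $\Delta$-separated subset of the union of the grids.
6. If $\operatorname{diam}P_{k+1}+r_{k+1}\le\xi$, return any $\tilde w\in P_{k+1}$.

---

**Theorem 3.11.** *Suppose Assumptions 3.1, 3.2 and 3.9 hold, and $q\le10^{-12}\tau^3/(M^2B)$.*

*(a) For every anchor and every such $\mathcal D_u$, any output of Algorithm 1 satisfies $\|\tilde w-\tilde w^*\|\le\xi$. The algorithm terminates almost surely.*

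*(b) Fix $\mathcal D_u$ and any $\rho\in(0,1/2)$. With $\mu$ from (4), let $K$ be the least $k\ge1$ such that $r_k(1+\sqrt{\tau/\mu})\le\xi$. With probability at least $1-2\rho$, the algorithm stops within $K$ rounds, and every list and grid has at most $36(K+1)^2/\rho^2$ points.*

Here $K=O\big(\log\log(4+\bar r(1+\sqrt{\tau/\mu})/\xi)\big)$. On the event in (b), the algorithm evaluates $J_r$ and its first two derivatives at $O(K^3/\rho^2)$ points. It also performs $\mathrm{poly}(d,K,1/\rho)$ real operations and eigendecompositions. Neither the algorithm nor the range of $q$ depends on $\rho$, so this is smoothed polynomial time in the sense of Beier & Vöcking (2006). Global minimization from scratch needs $e^{\Omega(d)}$ queries in the worst case.

**Corollary 3.12.** *Assume the hypotheses of Theorem 3.11.*

*(a) For any $\varepsilon,\delta\in(0,1)$, adding the noise of Lemma 2.2 gives $(\varepsilon,\delta)$-certified unlearning with expected retained risk at most $V_{\mathcal D_r}+\sqrt{2LB}\,\xi+\sigma^2T/2$.*

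*(b) Suppose the learner rounds its minimizer to a randomly shifted cubic lattice of mesh $\omega$. Then a change of stopping rule gives exact unlearning with expected retained risk at most $V_{\mathcal D_r}+\omega\sqrt{LBd}$. The cost bound of Theorem 3.11(b) holds with $\xi=\rho\omega/(4d)$ and probability at least $1-3\rho$.*

Since $\xi$ and $\omega$ enter the cost through a double logarithm, the extra risk can be made negligible.

## 4. Practical Consideration

***Nonconvergence.*** Global growth also locates approximate minimizers.

**Proposition 4.1.** *In the setting of Theorem 3.6(b), let $\hat w$ and $\hat w_r$ minimize $J$ and $J_r$ to within $\zeta\le\mu^3/(4096M^2)$. One Newton step for $J_r$ from $\hat w$ lands within $256MG^2q^2/\mu^3+3\sqrt{\zeta/\mu}$ of $\hat w_r$.*

***Sequential Unlearning.*** The event in Theorem 3.6 does not depend on the request. The next error bound therefore holds even if requests are chosen with knowledge of the anchor and all earlier models.

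**Proposition 4.2.** *On the event of Theorem 3.6, consider any sequence of requests whose total fraction $q$ satisfies $q\le\mu/(4L)$ and $\gamma\le1/9$. After each request, take one Newton step for the current retained objective from the previous noiseless estimate. Every estimate is within $1152MG^2q^2/\mu^3$ of the corresponding retrained model.*

***Reducing the Dependence on Dimension.*** With $T=Ld$ and the choices of Proposition 3.4, Theorem 3.11 allows $q$ of order $d^{-3}$ when the other parameters are fixed. Structure in the loss can remove $d$.

**Proposition 4.3.** *Under Assumptions 3.1, 3.2 and 3.9, suppose each $l(\cdot,x)$ depends on $w$ only through an orthogonal projection $\Pi_x$ of rank at most $p$. Then one may take $T=Lp$. Lemma 3.10 and Theorem 3.11 hold with $\tau=\tau_{d'}/(2+4L/\lambda)^2$, where $d'=\lceil2Lp/\lambda\rceil$.*

For a network with a fully connected first layer, $p$ can be the width of that layer plus the number of later parameters, whatever the input dimension.

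## 5. Related Works

### 5.1 Exact Unlearning

Ginart et al. (2019) use randomized quantization for clustering, and the rounding in Corollary 3.12(b) is their idea. Ullah et al. (2021) use total variation stability for convex learning. Both approaches recompute the model when stability fails. Algorithm 1 has no such fallback.

### 5.2 Certified Unlearning

The rates $q^2$ and $q^{2^k}$ are known when curvature is assumed (Sekhari et al., 2021; Kuang & Xia, 2026). Pandey et al. (2025) observe that such analyses should extend to nonconvex losses if the minimizer stays in a strongly convex basin. Lemma 3.5 supplies that condition for anchored training. Cheng et al. (2026) give a ReLU example in which local curvature does not determine the retrained model, in the spirit of Proposition 3.3.

Other nonconvex certificates use Langevin dynamics (Chien et al., 2024), rewinding (Mu & Klabjan, 2024), or noisy fine-tuning (Koloskova et al., 2025). They apply to practical training procedures, but do not give an efficient approximation of the retrained global minimizer for general smooth losses. The exponential mechanism (McSherry & Talwar, 2007) is certified without any update, at excess risk $\tilde O(dq/\varepsilon)$. For constant $\varepsilon$ it tolerates more deletions than the general form of Theorem 3.11. Its range shrinks to zero with $\varepsilon$, while ours does not.

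### 5.3 Random Perturbation

Anchoring (Pearce et al., 2020) is a form of objective perturbation (Chaudhuri et al., 2011), which Guo et al. (2020) used to hide a gradient residual. For nonconvex losses, Agarwal et al. (2019) and Suggala & Netrapalli (2020) showed that linear perturbations stabilize the minimizer. Their bounds are first order in the change of objective, hold in expectation for a fixed change, and grow with $d$.

Our two lemmas are continuous relatives of the isolation lemma (Mulmuley et al., 1987; Beier & Vöcking, 2006). Generic quadratic growth is known qualitatively (Drusvyatskiy et al., 2016). The proof of Lemma 3.5 adapts the touching-paraboloid method (Caffarelli & Cabré, 1995). The proof of Lemma 3.10 combines Minty's change of variables, as used by Carlier (2023), with the Wills functional (Vitale, 1996). Bounding a branching search by packings of near-optimal sets is standard (Munos, 2011).

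## 6. Conclusion

Randomly anchored weight decay gives Newton unlearning its strongly convex rate on nonconvex losses, and a short stored list makes the guarantee hold almost surely. Several limits remain. The constants are far too conservative for present networks, training must be nearly globally optimal, and we do not claim that the admissible range of $q$ is the best possible. The certificates cover the released model and not the stored list, which depends on the removed data.

## A. Proofs

Throughout, $Z\sim\mathcal N(0,I)$, and $\phi_t$ is the density of $\mathcal N(0,tI)$. When $\mathcal S$ is fixed, we write $F=\mathcal L(\cdot,\mathcal S)$.

### A.1 Proof of Lemma 2.2

Condition on $(\tilde w,\tilde w^*)$. If their distance is at most $\xi$, the two Gaussian laws satisfy both $(\varepsilon,\delta)$ inequalities (Dwork & Roth, 2014, Theorem A.1). Average over this event. Its complement adds at most $\rho$ to each inequality. ∎

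### A.2 Proof of Proposition 3.3

Let $b(w)=(1-16\|w\|^2)_+^4$. Its first three derivatives are bounded independently of $d$. Draw $u$ uniformly from the sphere of radius $3/4$, and set

$$l(w,x)=1-\tfrac{1+x}2\,b(w)-\tfrac12\,b(w-u),\qquad x\in[-1,1].$$

The bumps have disjoint supports. Take one sample $x=1$, to be removed, and $n-1$ samples $x=-1/(2n)$. The sample mean is positive before the removal and negative after it, so $w^*=0$ and $\tilde w^*=u$.

For fixed $w$, the event $\|w-u\|\le3/8$ forces the angle between $w$ and $u$ to be at most $\pi/6$. A spherical cap of angle $\vartheta$ has measure at most $e^{-d\cos^2\vartheta/2}$ (Ball, 1997, Lemma 2.2), so this event has probability at most $e^{-3d/8}$.

Fix the algorithm's randomness and run it on the loss without the second bump. Its queries and output are independent of $u$. Except with probability $(k+1)e^{-3d/8}$, all of them are farther than $3/8$ from $u$. In that case the run on the true loss is identical. ∎

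### A.3 Proof of Proposition 3.4

For every $u$, we have $\min J_{\mathcal S}\le F(u+z)+\frac\lambda2\|u\|^2$. The heat equation gives

$$\frac{d}{dt}\mathbb EF(u+\sqrt tZ)=\tfrac12\,\mathbb E\operatorname{tr}\nabla^2F(u+\sqrt tZ)\le T/2 .$$

Hence $\mathbb E[F(u+z)\mid t]\le F(u)+\nu T/2$. Minimize over $u$. The second claim follows from $F\le J_{\mathcal S}$. ∎

### A.4 Proof of Lemma 3.5

Write $V=V_{\mathcal S}$, $\theta=\mu/\lambda\le1/2$ and $\lambda'=\lambda-\mu\ge\lambda/2$. Define

$$\mathcal E(a)=\min_w\Big\{F(w)+\frac{\lambda'}2\|w-a\|^2\Big\}.$$

The function $\mathcal E-\frac{\lambda'}2\|\cdot\|^2$ is concave, being an infimum of affine functions. By Alexandrov's theorem, $\nabla\mathcal E$ exists and is differentiable on a Borel set $A$ of full measure. Its derivative $D^2\mathcal E\preceq\lambda'I$ is symmetric and gives a second-order expansion of $\mathcal E$.

For $a\in A$ the minimizer is unique and equals $v(a)=a+u(a)$, where $u=-\nabla\mathcal E/\lambda'$. The map $v$ is the gradient of a convex function, so it is monotone. Therefore

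$$\Psi(a)=a+\theta u(a)=(1-\theta)a+\theta v(a)$$

is injective on $A$.

*Every anchor in $\Psi(A)$ satisfies (2).* If $z=\Psi(a)$, then $\lambda z=\lambda'a+\mu v(a)$. Comparing the quadratic and linear terms in $w$ gives

$$J_{\mathcal S}(w)=\Big[F(w)+\frac{\lambda'}2\|w-a\|^2\Big]+\frac\mu2\|w-v(a)\|^2+\text{const}.$$

The bracket is minimized at $v(a)$, which proves (2).

*The measure of $\Psi(A)$.* The area formula for injective, approximately differentiable maps (Ambrosio et al., 2008, §5.5) gives

$$\Pr(z\in\Psi(A)\mid t)=\int_A\phi_t(\Psi(a))\det D\Psi(a)\,da .$$

The function $a'\mapsto F(a'+u(a))+\frac{\lambda'}2\|u(a)\|^2$ touches $\mathcal E$ from above at $a$. Hence $D^2\mathcal E(a)\preceq\nabla^2F(v(a))$. The sum of positive eigenvalues is a monotone convex function of a symmetric matrix, so it is at most $T$ for $D^2\mathcal E(a)$.

Now $D\Psi=I-\theta D^2\mathcal E/\lambda'$, and $-\ln(1-x)\le2x_+$ for $x\le1/2$. Thus $\det D\Psi\ge e^{-2\theta T/\lambda'}$. Expand $\phi_t(a+\theta u)$ and use $e^{-x}\ge1-x$. With $a=\sqrt tZ$, this yields

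$$\Pr(z\notin\Psi(A)\mid t)\le\frac{2\theta T}{\lambda'}+\frac{\theta^2}{2t}\mathbb E\|u(a)\|^2+\frac\theta t\mathbb E\langle a,u(a)\rangle .\tag{6}$$

*The three terms.* Since $T\le2V/\nu$, the first term is at most $8\theta V/(\lambda\nu)$.

Let $\psi(t)=\mathbb E\,\mathcal E(\sqrt tZ)$. Proposition 3.4 and $\lambda'\le\lambda$ give $0\le\psi\le V$ on $[\nu/2,\nu]$. Since $F\ge0$, we have $\frac{\lambda'}2\|u(a)\|^2\le\mathcal E(a)$. The second term is therefore at most $\theta^2V/(\lambda't)\le2\theta V/(\lambda\nu)$.

The function $\mathcal E$ is locally Lipschitz, and $\|\nabla\mathcal E\|^2\le2\lambda'F$ grows at most quadratically. Differentiating under the expectation gives $\psi'(t)=-\frac{\lambda'}{2t}\mathbb E\langle a,u(a)\rangle$. The third term is thus $-2\theta\psi'(t)/\lambda'$. Its average over $t$ is

$$\frac{4\theta}{\lambda'\nu}\big(\psi(\nu/2)-\psi(\nu)\big)\le\frac{8\theta V}{\lambda\nu}.$$

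The average of (6) is at most $18\theta V/(\lambda\nu)$, as claimed. ∎

### A.5 Proof of Theorem 3.6

By Lemma 3.5, with probability at least $1-\rho$, the objective $J$ satisfies (2) with $v=w^*$. This event does not involve $\mathcal D_u$, and it implies $\nabla^2J(w^*)\succeq\mu I$. Let

$$h=J_r-J=q\big(\mathcal L(\cdot,\mathcal D_r)-\mathcal L(\cdot,\mathcal D_u)\big)=\tfrac q{1-q}\big(\mathcal L(\cdot,\mathcal D)-\mathcal L(\cdot,\mathcal D_u)\big).$$

Since $\nabla J(w^*)=0$, we have $g=\nabla h(w^*)$, which gives the formula in (3) and $\|g\|\le2Gq$. Also $\|\nabla^2h\|\le2Lq\le\mu/2$ everywhere. Hence $\nabla^2J_r(w^*)\succeq\frac\mu2I$, and for all $w$,

$$J_r(w)-J_r(w^*)\ge\frac\mu4\|w-w^*\|^2-2Gq\|w-w^*\|.\tag{7}$$

Every global minimizer of $J_r$ therefore satisfies

$$\|\tilde w^*-w^*\|\le\frac{8Gq}\mu=\frac{\gamma\mu}{2M}.\tag{8}$$

Suppose $\nabla^2J_r(w)\succeq\kappa I$ with $\kappa>0$, and let $w^+$ be the Newton step from $w$. Since $\nabla J_r(\tilde w^*)=0$,

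$$w^+-\tilde w^*=\nabla^2J_r(w)^{-1}\big[\nabla J_r(\tilde w^*)-\nabla J_r(w)-\nabla^2J_r(w)(\tilde w^*-w)\big],$$

and so

$$\|w^+-\tilde w^*\|\le\frac M{2\kappa}\|w-\tilde w^*\|^2.\tag{9}$$

Taking $w=w^*$ and $\kappa=\mu/2$ proves (a).

For (b), Assumption 3.2 gives

$$\nabla^2J_r(w)\succeq\tfrac\mu4I\quad\text{whenever }\|w-w^*\|\le\tfrac\mu{4M}.\tag{10}$$

By (8), this region contains the ball of radius $\mu/(8M)$ around $\tilde w^*$. Let $x_k$ be $2M/\mu$ times the error after $k$ steps. Then $x_0\le\gamma\le1/4$, and (9) gives $x_{k+1}\le x_k^2$ whenever $x_k\le1/4$. Induction finishes the proof. ∎

### A.6 Proof of Proposition 3.7

Fix a smooth even function $\chi\ge2$ that is constant outside a compact set and has $\chi''\ge-1$, with equality on $[-1,1]$. For $|x|\le1$, put

$$l(w,x)=\chi(w)+\kappa w^2-\kappa^3\sin(w/\kappa)+x\sin w .$$

This loss is nonnegative, and $L,M,V=O(1)$. Take one sample $x=1$, to be removed, and $n-1$ samples $x=-\epsilon$, where $\epsilon=1/(n-1)\ge q$. Then $J_r=J-\epsilon\sin$, and $J''\ge\kappa$ everywhere. On $[-1,1]$ we have $J''\le3\kappa$ and $J'''(w)=\cos(w/\kappa)$.

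Fix $z$ and let $n\to\infty$. Then $(\tilde w^*-w^*)/\epsilon\to\cos(w^*)/J''(w^*)$. The identity preceding (9) gives

$$\frac{|\tilde w-\tilde w^*|}{\epsilon^2}\longrightarrow\frac{|J'''(w^*)|\cos^2w^*}{2J''(w^*)^3}.$$

Let $I=\{w\in[-1,1]:|\cos(w/\kappa)|\ge1/2\}$, which has length at least $1$. For $w^*\in I$, the limit is at least $1/(432\kappa^3)$ and $G=O(1)$.

The anchor that produces the minimizer $w\in[-1,1]$ is $z=2\kappa w-\kappa^2\cos(w/\kappa)$. Its derivative in $w$ is at least $\kappa$. So $I$ corresponds to a subset of $[-3,3]$ of length at least $\kappa$. The density of $z$ is bounded below on $[-3,3]$, and Fatou's lemma completes the proof. ∎

### A.7 Proof of Proposition 3.8

Let $A=H_{w^*}+\lambda I$ and $y=A^{-1}g$, so that $\|y\|\le4Gq/\mu$. We have

$$y_j-y=(I-\beta A)(y_{j-1}-y)-\beta\big(\nabla^2l(w^*,X_j)-H_{w^*}\big)y_{j-1}.$$

The last term has conditional mean zero and conditional second moment at most $\beta^2L^2\|y_{j-1}\|^2$. Also $\|I-\beta A\|^2\le1-\beta\mu/2$. Thus $a_j=\mathbb E\|y_j-y\|^2$ satisfies

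$$a_j\le\big(1-\tfrac{\beta\mu}2+2\beta^2L^2\big)a_{j-1}+2\beta^2L^2\|y\|^2\le\big(1-\tfrac{\beta\mu}4\big)a_{j-1}+2\beta^2L^2\|y\|^2 .$$

Hence $a_s\le(e^{-\beta\mu s/4}+8\beta L^2/\mu)\|y\|^2$. Combine this with (5) by the triangle inequality. ∎

### A.8 Proof of Lemma 3.10

Fix $t$. Put $\theta=\tau/\lambda$ and $R=\sqrt{2B/\lambda}$, and write $\Omega_z$ for $\Omega_{\mathcal S}(\Delta)$ at anchor $z$. It suffices to treat integers $j\ge2$. Choose $r>0$ with $\Delta^2/(8r^2)=\ln j$, and define

$$W(z)=\int\max_{v\in\Omega_z}\phi_{r^2}(w-v)\,dw .$$

*Many separated points make $W$ large.* Suppose $v_1,\dots,v_j\in\Omega_z$ are $\Delta$-separated. The point $v_i+rZ$ leaves the Voronoi cell of $v_i$ with probability at most $\frac{j-1}2e^{-\Delta^2/(8r^2)}\le\frac12$. Integrating over each cell gives $W(z)\ge j/2$.

*The mean of $W$ is small.* Let $f=\frac12\|\cdot\|^2+F/\lambda$, and define the finite convex function $\Phi(z)=\max_w\{\langle z,w\rangle-f(w)\}$. Its subdifferential at $z$ is the convex hull of the minimizers of $J_{\mathcal S}$ at anchor $z$. These lie within $R$ of $z$, because $J_{\mathcal S}(z)\le B$.

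For $y\in\mathbb R^d$, let $z_y$ minimize $\theta\Phi+\frac12\|\cdot-y\|^2$. Then

$$y=z_y+\theta w_y\quad\text{with}\quad w_y\in\partial\Phi(z_y),\qquad\|w_y-z_y\|\le R .$$

Take any $z$, any $w$ and any $v\in\Omega_z$, and set $y=z+\theta w$. Add the inequalities $f(v)\ge\langle z_y,v\rangle-\Phi(z_y)$ and $\Phi(z)\ge\Phi(z_y)+\langle w_y,z-z_y\rangle$. This gives

$$\frac{\theta\Delta^2}{16}\ge f(v)+\Phi(z)-\langle z,v\rangle\ge\langle v-w_y,z_y-z\rangle=\theta\langle v-w_y,w-w_y\rangle .$$

Consequently $\|w-v\|^2\ge\|w-w_y\|^2-\Delta^2/8$, and

$$\phi_{r^2}(w-v)\le e^{\Delta^2/(16r^2)}\phi_{r^2}(w-w_y)=\sqrt j\,\phi_{r^2}(w-w_y).$$

The right side does not involve $v$. In the double integral for $\mathbb EW$, substitute $y=z+\theta w$ for $z$, and then $x=w-w_y$ for $w$. Both substitutions are translations, and afterwards $z=z_y-\theta x$. With $t'=t+\theta^2r^2\ge\nu/2$, we obtain

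$$\mathbb EW\le\sqrt j\iint\phi_t(z_y-\theta x)\phi_{r^2}(x)\,dx\,dy=\sqrt j\int\phi_{t'}(z_y)\,dy .$$

Since $\|z_y-y/(1+\theta)\|\le\theta R$, rescaling gives

$$\int\phi_{t'}(z_y)\,dy\le(1+\theta)^d\,\mathbb E\exp\Big(\max_{\|b\|\le\theta R/\sqrt{t'}}\big\{\langle b,Z\rangle-\tfrac12\|b\|^2\big\}\Big).$$

Vitale (1996) proved that $\mathbb E\exp\sup_b(X_b-\frac12\mathbb EX_b^2)\le\exp\mathbb E\sup_bX_b$ for every bounded centered Gaussian process. The last display is therefore at most $\exp(\theta d+\theta R\sqrt{2d/\nu})$, which equals $e$ by the definition of $\tau$.

Thus $\mathbb EW\le e\sqrt j$. Markov's inequality gives $\Pr(W\ge j/2)\le2e/\sqrt j\le6/\sqrt j$. ∎

### A.9 Proof of Theorem 3.11

*Correctness.* Fix a global minimizer $\tilde w^*$, and let $J^\circ=J_r(\tilde w^*)$. We show by induction that $P_k$ contains a point within $r_k$ of $\tilde w^*$. The stopping rule then guarantees error at most $\xi$.

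Since $|J_r-J|\le qB$, we have $J(\tilde w^*)\le\min J+2qB$. The hypothesis on $q$ and $r_0=\tau/(10^5M)$ give $2qB\le\tau r_0^2/16$. So $\tilde w^*\in\Omega_{\mathcal D}(r_0)$, and the maximality of $P_0$ proves the case $k=0$.

Consider round $k$. Taylor's theorem gives

$$\big|Q_c(w)-J_r(w)-Mr\|w-c\|^2\big|\le\tfrac M6\|w-c\|^3 .$$

Hence $Q_c\ge J_r$ within distance $6r$ of $c$, and $Q_c\le J_r+2Mr^3$ within distance $r$ of $c$.

If $c$ survives step 2, then $A_c\succeq MrI$. So $E_c$ lies within $2r$ of $c^+$ and within $6r$ of $c$. Therefore

$$Q_c\ge J_r\ \text{ on }E_c,\qquad\text{and in particular}\quad Q_c(c^+)\ge J^\circ.\tag{11}$$

Now let $c\in P_k$ be within $r$ of $\tilde w^*$. It survives step 1 because $\nabla^2J_r(\tilde w^*)\succeq0$. Since $\nabla J_r(\tilde w^*)=0$,

$$\|A_c(\tilde w^*-c^+)\|=\|\nabla Q_c(\tilde w^*)\|\le\tfrac12Mr^2+2Mr^2 .$$

So $\|c^+-c\|\le\frac52r+r$, and $c$ survives step 2. By (11),

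$$J^\circ\le Q_{\min}\le Q_c(c^+)\le Q_c(\tilde w^*)\le J^\circ+2Mr^3.\tag{12}$$

Thus $c$ survives step 3, and $\tilde w^*\in E_c$.

Write $\tilde w^*-c^+$ in the principal axes of $E_c$. Set the short coordinates to zero and round the long ones toward zero. The resulting grid point lies in $E_c$ and is within $\sqrt2\Delta$ of $\tilde w^*$. Step 5 loses at most another $\Delta$. Since $(\sqrt2+1)\Delta\le r_{k+1}$, the induction is complete.

*Sizes.* By (11), (12) and step 3, we have $J_r\le J^\circ+6Mr_k^3$ on every ellipsoid formed in step 4. Moreover,

$$\frac\tau{16}\Big(\frac{r_{k+1}}{21}\Big)^2=\frac{5\cdot10^4}{7056}Mr_k^3\ge6Mr_k^3 .$$

All these ellipsoids therefore lie in $\Omega_{\mathcal D_r}(r_{k+1}/21)$. Put $N_{k+1}=N_{\mathcal D_r}(r_{k+1}/21)$ and $N_0=N_{\mathcal D}(r_0)$. Then $|P_k|\le N_k$ for all $k$.

Each grid in round $k$ also has at most $N_{k+1}$ points. This is clear if $m=0$. Otherwise, let $E'$ be the central section of $E_c$ along its long semi-axes $a_1,\dots,a_m$. The cubes of side $\Delta/\sqrt m$ centered at grid points have disjoint interiors and lie in the $\frac32$-dilate of $E'$. The unit $m$-ball has volume at most $(2\pi e/m)^{m/2}$, so the number of grid points is at most

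$$\prod_{i\le m}\frac{\frac32\sqrt{2\pi e}\,a_i}\Delta\le\prod_{i\le m}\frac{7a_i}\Delta .$$

A maximal $(\Delta/7)$-separated subset of $E'$ covers $E'$ by balls of radius $\Delta/7$. By volume, it has at least $\prod_i(7a_i/\Delta)$ points. Since $\Delta/7=r_{k+1}/21$, the claim follows.

By Lemma 3.10 and a union bound, $N_0,\dots,N_K$ are all at most $36(K+1)^2/\rho^2$ with probability at least $1-\rho$. A grid can be enumerated one coordinate at a time at polynomial cost per point, since every feasible prefix extends by zeros. Step 5 can be done greedily.

*Termination.* With probability at least $1-\rho$, the objective $J_r$ satisfies (2). For $k\ge1$, the inclusion $P_k\subset\Omega_{\mathcal D_r}(r_k/21)$ then gives $\operatorname{diam}P_k\le r_k\sqrt{\tau/\mu}$. So the algorithm stops within $K$ rounds. Letting $\rho\to0$ proves almost sure termination, simultaneously for the finitely many requests. ∎

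### A.10 Proof of Corollary 3.12

A nonnegative function with $L$-Lipschitz gradient satisfies $\|\nabla l\|^2\le2Ll$. The risk is therefore $\sqrt{2LB}$-Lipschitz. Part (a) follows from Lemma 2.2 with $\rho=0$, Proposition 3.4, and the heat equation bound of A.3 applied to $Y$.

For (b), tile space by cubes of side $\omega$ with an independent uniform shift. The learner releases the center of the cube containing its minimizer, which moves the model by at most $\omega\sqrt d/2$.

Stop Algorithm 1 once the ball of radius $\operatorname{diam}P_k+r_k$ around a listed point lies in the interior of one cube, and release the center of that cube. The ball contains $\tilde w^*$, so the output is exactly that of retraining with the same anchor and shift.

With probability at least $1-4d\xi/\omega=1-\rho$, the point $\tilde w^*$ is farther than $2\xi$ from every face. In that case the new rule stops no later than step 6. ∎

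### A.11 Proof of Proposition 4.1

By (2), $\|\hat w-w^*\|\le\sqrt{2\zeta/\mu}$. By (7), $\|\hat w_r-w^*\|\le8Gq/\mu+2\sqrt{\zeta/\mu}$. Hence $\hat w$, $\hat w_r$ and $\tilde w^*$ all lie in the ball of (10). Strong convexity there gives $\|\hat w_r-\tilde w^*\|\le\sqrt{8\zeta/\mu}$.

By (8) and (9), the distance from the Newton step to $\tilde w^*$ is at most

$$\frac{2M}\mu\Big(\frac{8Gq}\mu+\sqrt{\frac{2\zeta}\mu}\Big)^2\le\frac{256MG^2q^2}{\mu^3}+\frac18\sqrt{\frac\zeta\mu}.$$

Add the two bounds and use $\sqrt8+\frac18<3$. ∎

### A.12 Proof of Proposition 4.2

Let $b=8Gq/\mu=\gamma\mu/(2M)$. By (8), all retrained models lie within $b$ of $w^*$. Suppose the previous estimate has error at most $b$, as is true initially. It is then within $2b\le\mu/(4M)$ of $w^*$ and within $3b$ of the next retrained model. By (9) and (10), the next error is at most $18Mb^2/\mu=9\gamma b\le b$. This closes the induction, and $18Mb^2/\mu=1152MG^2q^2/\mu^3$. ∎

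### A.13 Proof of Proposition 4.3

We have $-L\Pi_x\preceq\nabla^2l(w,x)\preceq L\Pi_x$, so $T=Lp$ is valid. If $d\le d'$, the new $\tau$ is below $\tau_d$, and Lemma 3.10 holds for it directly.

Otherwise, let $\Sigma$ be the average of $L\Pi_x$ over $\mathcal S$, and let $U$ be spanned by its top $d'$ eigenvectors. Since $\operatorname{tr}\Sigma\le Lp$, we have $\Sigma\preceq\frac\lambda2I$ on $U^\perp$. Write $w=(a,b)\in U\times U^\perp$. Then $J_{\mathcal S}(a,\cdot)$ is $\frac\lambda2$-strongly convex, and its minimizer $b(a)$ is $(2L/\lambda)$-Lipschitz in $a$.

The new $\tau$ is at most $\lambda/4$, so each $(a,b)\in\Omega_{\mathcal S}(\Delta)$ has $\|b-b(a)\|\le\Delta/4$. Two $\Delta$-separated points of this set therefore satisfy

$$\Delta\le(1+2L/\lambda)\|a-a'\|+\Delta/2,\qquad\text{so}\qquad\|a-a'\|\ge\Delta':=\frac{\Delta}{2+4L/\lambda}.$$

Their projections minimize $\bar F(a)+\frac\lambda2\|a-z_U\|^2$ to within $\tau\Delta^2/16=\tau_{d'}\Delta'^2/16$, where

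$$\bar F(a)=\min_b\Big\{F(a,b)+\frac\lambda2\|b-z_{U^\perp}\|^2\Big\}.$$

Given $t$ and $z_{U^\perp}$, the function $\bar F$ is continuous with values in $[0,B]$, and $z_U\sim\mathcal N(0,tI)$. Lemma 3.10 in dimension $d'$ now gives the required tail bound. The proof of Theorem 3.11 uses the value of $\tau$ only through that bound. ∎
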